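# Dynamic Promotion of Perishable Products under Changing Prices and Demand: Sharp Indexability Conditions and Worst Case of the Index-Knapsack Heuristic

Claude

*Autonomous unpublished manuscript*

**Abstract** Jacko (2013) proved indexability of a single perishable item with constant price, constant demand and restricted salvage value, and built the index-knapsack heuristic on this result. We prove indexability, over a finite horizon and for positive promotion costs, for products with arbitrary stock, deliveries, several promotion levels, and prices and demand driven by an exogenous Markov environment. Two conditions are imposed: the discounted price is a supermartingale, and promotion adds at most one unit to the demand of a period. Both are sharp, in that any expected rise of the discounted selling price, and any larger promotion effect, occurs in some non-indexable product with at most three positive promotion levels. For a single item with two actions and a deterministic calendar we give the index explicitly. Under the same two conditions, with two actions per product, the index-knapsack heuristic earns at least $1/T$ of the optimal gain from promotion over $T$ periods. This fraction is exact already in the original model, where the heuristic is not asymptotically optimal.

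**Keywords** restless bandits · Whittle index · indexability · perishability · knapsack problem · worst-case analysis

## 1 Introduction

The knapsack problem for perishable items (KPPI) asks how to fill a limited promotion space, period after period, with items that may be sold at random before their deadlines. Jacko (2013) approached it through the index of Whittle (1988). His main theorem shows that a single item is indexable and gives the index in closed form. His index-knapsack (IK) heuristic then uses these indices as values in a deterministic knapsack problem.

That theorem concerns one unit in an unchanging market. The extensions listed as open in the same paper include

- prices and demand that change over time;
- inventories and arrivals of new stock;
- more than two actions per product;
- random lifetimes.

The paper also asks for a performance bound for the heuristic, or for its asymptotic optimality.

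We treat these four extensions in one model. We prove indexability under one condition on prices and one on demand, and we show that neither can be weakened on its own. We then determine the exact worst case of the heuristic. This answers the question about bounds, and it settles asymptotic optimality in the negative.

Section 2 gives the model, and Section 3 relates it to earlier work. Section 4 defines indexability. Section 5 contains the main result, its converse, and the explicit index of a single item. Section 6 analyzes the heuristic. The proofs are in Appendices A–D.

## 2 Knapsack Problem for Perishable Products

Decisions are made at epochs $s=0,\dots,T-1$, where $T<\infty$. The discount factor is $0<\beta\le1$. The retailer observes an *environment* $Z_0,\dots,Z_T$. This is a finite, possibly time-inhomogeneous Markov chain that is unaffected by her actions.

### 2.1 MDP Model of Perishable Product

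A product is a Markov decision process (MDP) with the following elements.

- The state is $(s,z,k)$, where $z=Z_s$ and $k=K_s\in\{0,1,\dots\}$ is the stock.
- The action is a promotion level $a\in\{0,\dots,J\}$. It occupies space $w^a$, where $0=w^0<w^1<\dots<w^J$. If $J=1$, we write $w=w^1$.
- The demand under level $a$ is a nonnegative integer $D_s^a$. The law of $(D^0_s,\dots,D^J_s)$ depends on $(s,z)$. Given $Z_s$, this vector is independent of the past and of $Z_{s+1}$.
- The stock after sales is $Y_s=(K_s-D_s^a)^+$. Then $K_{s+1}=Y_s+A_{s+1}$, where the delivery $A_{s+1}$ is a nonnegative integer function of $Z_{s+1}$.
- Each unit sold in period $s$ earns the price $R_s$, a function of $Z_s$. Each unit left at epoch $T$ earns the salvage value $R_T$, a function of $Z_T$ that may be negative.

We suppress $z$ from the notation and write $\mathbb E_s$ for expectation given $Z_s=z$.

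An earlier deadline $\tau$, fixed or determined by the environment, fits this model. From $\tau$ on, demand and deliveries vanish, and $\beta^sR_s$ is frozen at the present value of the salvage. The environment is enlarged to record that value.

Define the *depreciation*
$$d_s:=R_s-\beta\,\mathbb E_sR_{s+1}.$$
Summation by parts shows that, under every policy, the expected discounted revenue equals
$$\mathbb E\Big[R_0K_0+\sum_{s=1}^{T}\beta^sR_sA_s\Big]-\mathbb E\sum_{s=0}^{T-1}\beta^sd_sY_s.\tag{1}$$
The first term does not depend on the policy. Maximizing revenue therefore means minimizing the depreciation of unsold stock.

### 2.2 KPPI Formulation

There are finitely many products $i$, and they share the environment. The conditional independence above is required of their joint demand vector. Demands for different products within a period may be dependent.

A non-anticipative, possibly randomized policy is *admissible* if its actions satisfy $\sum_iw_i^{a_{i,s}}\le W$ in every period. The *gain* $G^\pi$ of a policy $\pi$ is its expected discounted revenue minus that of never promoting. The problem is to attain $G^*:=\max_\pi G^\pi$.

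## 3 Special Cases

### 3.1 Stationary Item

The item of Jacko (2013), which goes back to Jacko and Niño-Mora (2007), has one unit, two actions, no deliveries and a trivial environment. Its price is $R>0$ and its salvage value is $\alpha R$, with $\alpha\le1$. In each period it stays unsold with probability $p$ if promoted and $q$ otherwise, where $0<p<q\le1$. We call it a *stationary item*. Theorem 2 of that paper establishes indexability, and an index that rises towards the deadline, provided that
$$(1-q)-\alpha(1-\beta q)\ge0.\tag{2}$$

### 3.2 Inventories, Deadlines and Several Actions

The closest later work is that of Graczová and Jacko (2014), who add the inventory level to the state. They prove indexability and obtain a linear-time index algorithm, assuming that the optimal policy has a certain structure. Our conditions involve only the data of the model.

Yu et al (2018) prove indexability for jobs with deadlines and random processing costs, where processing is deterministic. Indices for more than two actions were outlined by Weber (2007) and developed by Glazebrook et al (2011) and Niño-Mora (2022). We use their notion of indexability. Niño-Mora (2023) surveys the field.

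## 4 Relaxation and Decomposition

Following Whittle (1988), we replace the capacity constraint by a cost $\nu$ per unit of space and period. The problem then splits by product. By (1), each product minimizes
$$\mathbb E\sum_{s=0}^{T-1}\beta^s\big(d_sY_s+\nu w^{a_s}\big).\tag{3}$$
Space may be left empty, so negative costs play no role. We consider $\nu>0$ throughout.

**Definition 1 (Indexability)** A product is *indexable* if every state $(s,z,k)$ has *index values* $\nu^*_{s,1}(k)\ge\dots\ge\nu^*_{s,J}(k)\ge0$ with the following property. For every $\nu>0$ and $a\ge1$, the largest optimal level for (3) in that state is at least $a$ if and only if $\nu\le\nu^*_{s,a}(k)$.

When $J=1$ we drop the subscript $a$.

## 5 Optimal Dynamic Promotion of Perishable Product

**Assumption 1** *For every $s<T$ and every state of the environment,*

*(i) [Unit Promotion Effect] $D^0_s\le D^1_s\le\dots\le D^J_s\le D^0_s+1$;*

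*(ii) [Depreciation] $d_s\ge0$, that is, $\beta^sR_s$ is a supermartingale.*

The unpromoted demand $D^0_s$ may have any law. For a single product only the marginal laws matter, so by the quantile coupling it suffices that (i) hold in the stochastic order. In particular, (i) covers every Bernoulli demand whose sale probability is nondecreasing in the level. Every stationary item satisfies Assumption 1, whether or not (2) holds.

### 5.1 Indexability

We will bracket the index between two explicit quantities. Put $\overline m_T=\underline m_T=0$, and put $\overline m_s(l)=\underline m_s(l)=0$ for $l\le0$. For $s<T$ and $l\ge1$ let
$$\begin{aligned}
\overline m_s(l)&:=d_s+\beta\,\mathbb E_s\,\overline m_{s+1}(l+A_{s+1}-D^0_{s+1}),\\
\underline m_s(l)&:=d_s+\beta\,\mathbb E_s\,\underline m_{s+1}(l+A_{s+1}-D^J_{s+1}).
\end{aligned}\tag{4}$$
These measure the expected depreciation caused by the $l$-th unsold unit if the product is afterwards never promoted, or always promoted at the top level. For $J=1$ define
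$$\overline v_s(k):=\mathbb E_s\big[(D_s^1-D_s^0)\,\overline m_s(k-D^0_s)\big],\qquad
\underline v_s(k):=\mathbb E_s\big[(D_s^1-D_s^0)\,\underline m_s(k-D^0_s)\big].$$

**Theorem 1 (Indexability)** *Under Assumption 1, the product is indexable. Moreover,*

*(i) every index value is nondecreasing in the stock $k$ and in the depreciations $d_u$, $u\ge s$;*

*(ii) if $J=1$, then $\underline v_s(k)\le w\nu_s^*(k)\le\overline v_s(k)$;*

*(iii) if $D^J_s=0$ has positive probability for every $(s,z)$, then the optimal level in a state is unique unless $\nu$ is one of the index values of that state.*

The proof is in Appendix A. It does not require knowing the order in which states stop being promoted as $\nu$ grows. Instead, it shows that the marginal cost of a unit of stock, divided by $\nu$, obeys an order-preserving recursion in which $\nu$ appears only through the ratios $d_u/\nu$.

Marginal values of stock are a standard tool in revenue management (Gallego and van Ryzin, 1994). Order preservation is a standard device for difference schemes (Crandall and Majda, 1980), and Bénilan and Crandall (1981) combined it with homogeneity in the study of evolution equations.

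The next result, proved in Appendix B, is a converse.

**Theorem 2 (Sharpness)** *Fix $0<\beta\le1$.*

*(i) Take any environment and any prices $R_0,\dots,R_{T-1}$ such that $d_s<0$ for some $s\le T-2$ and some $z$. There is a non-indexable product with this environment and these prices that has $J=2$, $d_{T-1}\ge0$, and satisfies Assumption 1(i).*

*(ii) Take any two demands $D\le D'$ such that $D'$ is not stochastically dominated by $D+1$. There is a non-indexable product with $J\le3$ that satisfies Assumption 1(ii), and satisfies Assumption 1(i) in all periods but one. In that period, the demand is $D$ below a certain level and $D'$ from that level on.*

Theorem 2 does not say that every product violating Assumption 1 is non-indexable. It says that a guarantee like Theorem 1 cannot admit any further process of selling prices, or any further ordered pair of demands. Appendix B also shows that neither condition can be dropped when $J=1$.

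### 5.2 Index Values and Time Monotonicity

In general, Theorem 1 allows any index value to be found by bisection on $\nu$. For a single item we can be explicit.

Consider one unit, two actions, no deliveries and a trivial environment. Let
$$p_s=\mathbb P(D_s^1=0),\qquad q_s=\mathbb P(D^0_s=0),\qquad \delta_s=q_s-p_s.$$
For a set $\mathcal S$ of promotion periods, put $\rho_u=p_u$ if $u\in\mathcal S$ and $\rho_u=q_u$ otherwise. Starting from $L^{\mathcal S}_{T-1}=d_{T-1}$ and $N^{\mathcal S}_{T-1}=0$, let
$$L_s^{\mathcal S}=d_s+\beta\rho_{s+1}L^{\mathcal S}_{s+1},\qquad
N^{\mathcal S}_s=\beta\big(\mathbf 1\{s+1\in\mathcal S\}+\rho_{s+1}N^{\mathcal S}_{s+1}\big).$$

**Theorem 3 (Index Values)** *Under Assumption 1, the index of such an item is*
$$\nu_s^*=\frac1w\,\min_{\mathcal S:\ \delta_sN_s^{\mathcal S}<1}\ \frac{\delta_sL_s^{\mathcal S}}{1-\delta_sN_s^{\mathcal S}}.\tag{5}$$
*All $T$ values can be computed in $O(T\log T)$ arithmetic operations. If $0<p_u<q_u$ for all $u$ and $d_{T-1}>0$, then for $s\le T-2$,*
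$$\nu^*_s\le\nu^*_{s+1}\iff\delta_sd_s\le w\nu^*_{s+1}\Big(1-\beta q_{s+1}\frac{\delta_s}{\delta_{s+1}}\Big).\tag{6}$$

**Corollary 1** *Every stationary item is indexable. Put $\rho=p$ if (2) holds and $\rho=q$ otherwise, and let $\sigma=\sum_{j=0}^{t-2}(\beta\rho)^j$. With $t$ periods remaining, the index is*
$$\frac Rw\,(q-p)\,\frac{(1-\beta)\sigma+(1-\beta\alpha)(\beta\rho)^{t-1}}{(1-\beta q)\sigma+(\beta\rho)^{t-1}}.\tag{7}$$
*As the deadline approaches, the index is nondecreasing if (2) holds and nonincreasing otherwise.*

Both results are proved in Appendix C. For $\rho=p$, formula (7) is a rearrangement of the formula of Jacko (2013). Thus his restriction (2) determines the direction in which the index moves, but it is not needed for the index to exist.

## 6 Index-Knapsack Heuristic

Let every product have two actions. At epoch $s$, the IK heuristic gives product $i$ the value $v_{i,s}:=w_i\nu^*_{i,s}(K_{i,s})$. It then promotes an optimal solution of
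$$\Phi_s:=\max\Big\{\sum_ia_iv_{i,s}:\ \sum_ia_iw_i\le W,\ a_i\in\{0,1\}\Big\},\tag{8}$$
with ties broken arbitrarily.

Jacko (2013) proved IK optimal in special cases, including $T=1$, and found it nearly optimal in experiments. For general restless bandits, indexability does not ensure good performance (Ghosh et al, 2022). In the present model the worst case can be found exactly.

**Theorem 4 (Worst Case of Index-Knapsack Heuristic)**

*(i) If every product has two actions and satisfies Assumption 1, then $G^{\rm IK}\ge G^*/T$.*

*(ii) For every $T\ge2$, $0<\beta\le1$ and $\eta>0$, there are two stationary items with the following property. Both have unit size and deadline $T$, and both satisfy (2). For every integer $n\ge1$, the instance with $nT$ copies of each and capacity $W=n$ has*
$$G^{\rm IK}\le(1/T+\eta)\,G^*,$$
*and $G^*/n$ is bounded away from zero uniformly in $n$.*

The quantity $1-G^{\rm IK}/G^*$ is the adjusted relative suboptimality gap of Jacko (2013). Its supremum over instances with horizon $T$ is therefore exactly $1-1/T$. Letting $n\to\infty$ in (ii) shows that IK is not asymptotically optimal when items and capacity grow in proportion.

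The cause is postponement. An item that is almost sure to sell when promoted has a tiny index until its last period, because the index presumes that space will be available then at the same cost. When many such items wait together, most of them find no space.

If this effect is limited, the guarantee does not depend on the horizon.

**Proposition 1** *Let every product have two actions and satisfy Assumption 1.*

*(i) If $\overline v_{i,s}(k)\le\kappa\,w_i\nu^*_{i,s}(k)$ in all states, then $G^{\rm IK}\ge G^*/(1+\kappa)$. For Bernoulli demand with no-sale probabilities $0<p_{i,s}(z)\le q_{i,s}(z)$, one may take*
$$\kappa=\max_i\prod_{s=1}^{T-1}\max_z\frac{q_{i,s}(z)}{p_{i,s}(z)}.$$

*(ii) The heuristic that uses the values $\overline v_{i,s}(K_{i,s})$ in (8) always gains at least $G^*/2$.*

The instances tested by Jacko (2013) have $\kappa\le e^{4/3}<4$, so IK is guaranteed one fifth of the optimal gain on them. Part (ii) parallels the factor-two guarantee of Chan and Farias (2009) for myopic policies in stochastic depletion problems. Theorem 4 and Proposition 1 are proved in Appendix D.

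## 7 Conclusion

Indexability of a perishable product does not depend on stationarity, on having one unit, or on having two actions. It holds whenever the stock depreciates in expectation and promotion adds at most one unit of demand per period. These conditions are sharp in the sense of Theorem 2. With two actions per product, the index-knapsack heuristic has worst-case ratio exactly $1/T$, and a change of its knapsack values guarantees $1/2$.

Our model allows correlated demands. It does not allow the promotion of one product to change the demand for another, and that case remains open.

## References

Bénilan P, Crandall MG (1981) Regularizing effects of homogeneous evolution equations. In: Contributions to Analysis and Geometry, Johns Hopkins University Press, pp 23–39

Chan CW, Farias VF (2009) Stochastic depletion problems: Effective myopic policies for a class of dynamic optimization problems. Mathematics of Operations Research 34(2):333–350

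Crandall MG, Majda A (1980) Monotone difference approximations for scalar conservation laws. Mathematics of Computation 34:1–21

Gallego G, van Ryzin G (1994) Optimal dynamic pricing of inventories with stochastic demand over finite horizons. Management Science 40(8):999–1020

Ghosh A, Nagaraj D, Jain M, Tambe M (2022) Indexability is not enough for Whittle: Improved, near-optimal algorithms for restless bandits. arXiv:2211.00112

Glazebrook KD, Hodge DJ, Kirkbride C (2011) General notions of indexability for queueing control and asset management. Annals of Applied Probability 21:876–907

Graczová D, Jacko P (2014) Generalized restless bandits and the knapsack problem for perishable inventories. Operations Research 62(3):696–711

Jacko P (2013) Resource capacity allocation to stochastic dynamic competitors: Knapsack problem for perishable items and index-knapsack heuristic. Annals of Operations Research, DOI 10.1007/s10479-013-1312-9

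Jacko P, Niño-Mora J (2007) Time-constrained restless bandits and the knapsack problem for perishable items. Electronic Notes in Discrete Mathematics 28:145–152

Niño-Mora J (2022) Multi-gear bandits, partial conservation laws, and indexability. Mathematics 10:2497

Niño-Mora J (2023) Markovian restless bandits and index policies: A review. Mathematics 11:1639

Weber R (2007) Comments on: Dynamic priority allocation via restless bandit marginal productivity indices. TOP 15:211–216

Whittle P (1988) Restless bandits: Activity allocation in a changing world. Journal of Applied Probability 25A:287–298

Yu Z, Xu Y, Tong L (2018) Deadline scheduling as restless bandits. IEEE Transactions on Automatic Control 63(8):2343–2358

## A Proof of Theorem 1

Let $C_s(k)$ be the optimal cost-to-go in (3), with $C_T=0$. Let
$$H_s(y):=d_sy+\beta\,\mathbb E_sC_{s+1}(y+A_{s+1})\quad(y\ge0),\qquad H_s(y):=H_s(0)\quad(y<0).$$
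The Bellman equation is
$$C_s(k)=\min_a\big\{\nu w^a+\mathbb E_sH_s(k-D^a_s)\big\}.\tag{9}$$
Put $m_s(l):=H_s(l)-H_s(l-1)$ for all integers $l$, and $c_s(k):=C_s(k)-C_s(k-1)$ for $k\ge1$. Then $m_s(l)=0$ for $l\le0$, and
$$m_s(l)=d_s+\beta\,\mathbb E_sc_{s+1}(l+A_{s+1})\qquad(l\ge1).\tag{10}$$
All these quantities are continuous in $\nu$.

**Lemma 1** *The functions $\underline m_s$, $m_s$ and $\overline m_s$ are nonnegative and nondecreasing on the integers, and $\underline m_s\le m_s\le\overline m_s$. Also,*
$$\mathbb E_sm_s(k-D^J_s)\le c_s(k)\le\mathbb E_sm_s(k-D^0_s).\tag{11}$$

*Proof* We use backward induction. At $s=T-1$, all three functions equal $d_{T-1}\mathbf 1\{l\ge1\}$.

Suppose that $m_s$ is nonnegative and nondecreasing. Let $a$ be optimal at stock $k$ and $b$ at stock $k-1$. Using each of these levels at the other stock gives
$$\mathbb E_sm_s(k-D_s^a)\le c_s(k)\le\mathbb E_sm_s(k-D_s^b),$$
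which implies (11). Since $k-D^0_s\le k+1-D^J_s$, (11) yields $0\le c_s(k)\le c_s(k+1)$. The assertions for the three functions at $s-1$ now follow from (4), (10), (11) and $d_{s-1}\ge0$. □

**Lemma 2** *The ratio $y_s(l):=m_s(l)/\nu$ is nonincreasing in $\nu$ and nondecreasing in the depreciations. Under the hypothesis of Theorem 1(iii), it is either zero for all $\nu$ or strictly decreasing in $\nu$.*

*Proof* Subtracting (9) at $k-1$ from (9) at $k$ gives
$$\frac{c_s(k)}\nu=\min_a\max_b\Big\{w^a-w^b+\frac1\nu\,\mathbb E_s\big[H_s(k-D_s^a)-H_s(k-1-D_s^b)\big]\Big\}.$$
By Assumption 1(i), $k-D_s^a\ge k-1-D_s^b$ for all $a$ and $b$. The difference inside the expectation is therefore a sum, possibly empty, of increments of $H_s$. Hence
$$\frac{c_s(k)}\nu=\min_a\max_b\Big\{w^a-w^b+\mathbb E_s\sum_{l=k-D^b_s}^{k-D^a_s}y_s(l)\Big\}.\tag{12}$$
The right side is nondecreasing in each $y_s(l)$ and does not otherwise involve $\nu$. By (10),
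$$y_{s-1}(l)=\frac{d_{s-1}}\nu+\beta\,\mathbb E_{s-1}\frac{c_s(l+A_s)}\nu\qquad(l\ge1).\tag{13}$$
The first assertion follows by backward induction from $y_{T-1}(l)=d_{T-1}/\nu$ for $l\ge1$.

The second assertion also holds at $T-1$. Assume it at $s$. If $y_s(k)$ vanishes identically, so does $c_s(k)$, by Lemma 1. Otherwise $y_s(k)$ is strictly decreasing. Its coefficient in each expression in braces in (12) is $\mathbb P(D_s^a=0\mid Z_s=z)>0$, so $c_s(k)/\nu$ is strictly decreasing. Thus every term of (13) is identically zero or strictly decreasing. □

*Proof of Theorem 1* Since $D^a_s-D^0_s\in\{0,1\}$,
$$H_s(k-D^0_s)-H_s(k-D^a_s)=(D^a_s-D^0_s)\,m_s(k-D^0_s).$$
So a level $a$ is at least as good as a level $b<a$ if and only if
$$\mathbb E_s\big[(D^a_s-D^b_s)\,y_s(k-D^0_s)\big]\ge w^a-w^b.\tag{14}$$
By Lemmas 1 and 2, (14) is preserved when $\nu$ decreases, when $k$ increases, and when the depreciations increase. After any such change, a previously optimal level is still at least as good as every lower level. Hence the largest optimal level cannot decrease.

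Consider the set of $\nu>0$ at which the largest optimal level is at least $a\ge1$. We have shown that it is closed downwards. It is closed in $(0,\infty)$ by continuity, and it is bounded because $m_s\le\overline m_s$. It therefore has the form $(0,\nu^*_{s,a}(k)]$, possibly empty. This proves indexability and (i).

For $J=1$, Lemma 1 shows that (14) holds when $\nu w\le\underline v_s(k)$ and fails when $\nu w>\overline v_s(k)$. This proves (ii).

For (iii), let $a$ be the largest optimal level at $\nu$, and suppose that $b<a$ is optimal too. Then (14) is an equality, so its left side is positive. By Lemma 2, that side is strictly decreasing in $\nu$. Hence $a$ is not optimal at any larger cost, and $\nu=\nu^*_{s,a}(k)$. □

## B Proof of Theorem 2

There are no deliveries in this appendix.

*(i)* Fix $(s,z)$ with $s\le T-2$ and $d_s<0$. Take one unit, $w^1=\beta/2$ and $w^2=1$. The demand is one under levels 1 and 2 in period $s$, and under level 2 in period $s+1$. It is zero in all other cases.

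Choose a constant salvage value so low that $d_{T-1}\ge0$ and that level 2 is optimal for an unsold unit at epoch $s+1$ whenever $\nu\le4|d_s|/\beta$. For such $\nu$, the net revenue of level 1 in state $(s,z,1)$ exceeds that of level 0 by
$$(R_s-\nu\beta/2)-\beta(\mathbb E_sR_{s+1}-\nu)=d_s+\nu\beta/2.$$
Level 2 is worse than level 1. So the optimal level rises from 0 to 1 as $\nu$ passes $2|d_s|/\beta$, and the product is not indexable. □

*(ii)* By hypothesis there is a $k\ge2$ with
$$\gamma:=\mathbb P(D'\ge k)-\mathbb P(D\ge k-1)>0.$$
Take a trivial environment, $T=k+2$ and $\varepsilon=\beta^k/4$. Choose prices with $d_{k+1}=2\beta^{-k}$ and with all other depreciations zero.

The positive levels occupy the spaces in $\{\omega_0,\omega_1,1\}$, where $\omega_0,\omega_1>0$ are chosen below. The demand depends on the space used, as follows.

| Period | Demand |
|---|---|
| $0$ | $1$ if the space is at least $\omega_0$, otherwise $0$ |
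| $1$ | $D'$ if the space is at least $\omega_1$, otherwise $D$ |
| $2,\dots,k$ | $1$ if the space is at least $1$, otherwise $0$ |
| $k+1$ | $0$ with probability $\varepsilon$ and $1$ otherwise, at every level |

*Periods $2,\dots,k+1$.* Discount all costs to epoch 1. The first unit carried into the last period costs $2\varepsilon=\beta^k/2$, and each further unit costs 2. Selling a unit in period $u\in\{2,\dots,k\}$ costs $\nu\beta^{u-1}$. For $\nu$ near 1, this lies strictly between $2\varepsilon$ and 2.

So from a stock $1\le y\le k$ it is optimal to sell exactly $y-1$ units in the cheapest of these periods. Hence, for $\nu$ near 1 and all $y\le k$,
$$H_1(y)=2\varepsilon\mathbf 1\{y\ge1\}+\nu\psi(y),\tag{15}$$
where $\psi$ does not depend on $\nu$. Lemma 1, applied to the periods after period 1, shows that $m_1$ is nonnegative and nondecreasing.

*Period 1.* Let $B(y):=\mathbb E[H_1(y-D)-H_1(y-D')]\ge0$. Then
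$$B(k)-B(k-1)=\mathbb E[m_1(k-D)-m_1(k-D')]\ge2\varepsilon\,\mathbb P(D<k\le D')\ge2\varepsilon\gamma>0.$$
Choose $\omega_1$ strictly between the values of $B(k-1)$ and $B(k)$ at $\nu=1$. For $\nu$ near 1, it is then optimal to use space $\omega_1$ at stock $k$ and no space at stock $k-1$. By (15),
$$c_1(k)=\nu\omega_1+\mathbb EH_1(k-D')-\mathbb EH_1(k-1-D)=\nu N-2\varepsilon\gamma$$
for a constant $N$. At $\nu=1$ this equals $\omega_1-B(k-1)+\mathbb E\,m_1(k-D')$, which is positive.

*Period 0.* Put $\omega_0:=\beta(N-2\varepsilon\gamma)>0$. At stock $k$, the advantage of using space $\omega_0$ over not promoting is
$$\beta c_1(k)-\nu\omega_0=2\beta\varepsilon\gamma(\nu-1).$$
Every other positive level is strictly worse than one of these two choices. The optimal level therefore rises as $\nu$ passes 1, and the product is not indexable. □

*Two actions.* In the following examples $J=1$, $w=1$ and $\beta=1$. The salvage value is zero, and there is no demand without promotion.

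First, take one unit, $T=3$ and prices $(1-\eta,1,1)$, for any $0<\eta<1$. Choose $p$ with $p^2<\eta<p$. Promotion sells the unit surely in period 0, and with probability $1-p$ in each later period. For $\nu\le1-p$, the advantage of promoting in period 0 is
$$1-\eta-\nu-(1+p)(1-p-\nu)=p^2-\eta+p\nu.$$
It is negative near $\nu=0$ and positive at $\nu=1-p$.

Second, take two units, $T=4$ and constant price 3. Promotion creates demand 1 in period 0. In each later period it creates demand 2 with probability $1/3$, and no demand otherwise. The optimal net revenue from $k\le2$ units at epoch 1 is $\frac{19}9(k-\nu)^+$. The advantage of promoting in period 0 is therefore $-1/9$ at $\nu=1$ and $1$ at $\nu=2$.

Neither product is indexable, and each violates only one part of Assumption 1.

## C Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3* Write $m_s=m_s(1)$. By (9) and (10),
$$m_{T-1}=d_{T-1},\qquad m_s=d_s+\beta\min\{q_{s+1}m_{s+1},\ p_{s+1}m_{s+1}+\nu w\}.\tag{16}$$
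Thus $m_s=\min_{\mathcal S}(L^{\mathcal S}_s+\nu wN^{\mathcal S}_s)$. Promoting is optimal if and only if $\delta_sm_s\ge\nu w$, that is, if and only if
$$\delta_sL_s^{\mathcal S}\ge\nu w(1-\delta_sN_s^{\mathcal S})\quad\text{for every }\mathcal S.$$
Since $L_s^{\mathcal S}\ge0$, sets with $\delta_sN_s^{\mathcal S}\ge1$ impose no restriction. This gives (5).

As a function of $\nu\ge0$, $m_s$ is piecewise linear, with breakpoints among the later index values. Store its pieces $L+\nu wN$ in order in a balanced search tree. A binary search finds the last piece whose left endpoint satisfies $\delta_sm_s\ge\nu w$. A linear equation on that piece gives $\nu_s^*$.

Split the piece at $\nu^*_s$. By (16), $m_{s-1}$ is obtained by applying
$$(L,N)\mapsto(d_{s-1}+\beta p_sL,\ \beta+\beta p_sN)$$
to all pieces on the left, and $(L,N)\mapsto(d_{s-1}+\beta q_sL,\ \beta q_sN)$ to all pieces on the right. Affine maps compose in constant time, so they can be stored at the roots of subtrees and applied lazily. Each period then takes $O(\log T)$ operations.

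Under the additional hypotheses, every $L_s^{\mathcal S}$ is positive. So $m_s/\nu$ is strictly decreasing, and $\nu_s^*$ is the unique positive root of $\delta_sm_s=\nu w$. Hence $\nu^*_s\le\nu^*_{s+1}$ if and only if $\delta_sm_s\le\nu w$ at $\nu=\nu^*_{s+1}$. At that cost, (16) reads $m_s=d_s+\beta q_{s+1}\nu w/\delta_{s+1}$, which gives (6). □

*Proof of Corollary 1* Here $d_s=R(1-\beta)$ for $s<T-1$, and $d_{T-1}=R(1-\beta\alpha)$. If $\beta\alpha=1$, all depreciations vanish and the claim is immediate. Assume that $\beta\alpha<1$.

Let $\varphi_t(\rho)$ denote (7). The case $t=1$ is clear, so let $t=T-s\ge2$. We have
$$1-\beta(q-\rho)\sigma=(1-\beta q)\sigma+(\beta\rho)^{t-1}>0.$$
Therefore the expression in (5) is $\varphi_t(p)$ when $\mathcal S$ contains all later periods, and $\varphi_t(q)$ when $\mathcal S=\emptyset$.

Recursion (16) iterates a single nondecreasing map, so $m_{T-1},m_{T-2},\dots$ is a monotone sequence. At $\nu=\nu_s^*$ we have $(q-p)m_s=\nu w$. At this cost, then, either $(q-p)m_u\ge\nu w$ for all $u>s$, or $(q-p)m_u\le\nu w$ for all $u>s$. In the first case $\nu^*_s=\varphi_t(p)$, and in the second $\nu^*_s=\varphi_t(q)$.

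For either value of $\rho$, direct subtraction gives
$$\nu^*_{T-1}-\varphi_t(\rho)=\frac Rw\cdot\frac{\beta(q-p)\,[(1-q)-\alpha(1-\beta q)]}{1-\beta q+(\beta\rho)^{t-1}/\sigma}.\tag{17}$$
If the bracket is positive, then $\nu_s^*<\nu^*_{T-1}$. So $(q-p)m_{T-1}>\nu_s^*w$, and the first case applies. If the bracket is negative, the second case applies in the same way. If it is zero, the two formulas agree.

Finally, the denominator in (17) is nonincreasing in $t$. This gives the stated time monotonicity. □

## D Proofs of Theorem 4 and Proposition 1

Run all policies on the same realization of the environment and the demands. Let $\mathcal F_s$ be generated by $Z_0,\dots,Z_s$, the demand vectors of earlier periods, and any randomization used by the policies. Let $\mathcal F_s^+$ also include the demands of period $s$. Sums over periods end at $T-1$.

**Lemma 3** *A policy $\pi$ with actions $a_{i,s}$ and stocks $K_{i,s}$ has gain $G^\pi=\sum_sG^\pi_s$, where*
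$$G^\pi_s:=\beta^s\,\mathbb E\sum_ia_{i,s}\,\overline v_{i,s}(K_{i,s}).$$

*Proof* Fix a product. Let $\overline C_s$ and $\overline H_s$ be the analogues of $C_s$ and $H_s$ for the policy that never promotes. By (4), the increments of $\overline H_s$ are $\overline m_s$. Hence
$$\mathbb E\big[d_sY_s+\beta\overline C_{s+1}(K_{s+1})\mid\mathcal F_s\big]=\overline C_s(K_s)-a_s\overline v_s(K_s).$$
Multiply by $\beta^s$, take expectations, sum over periods and products, and use (1). □

**Lemma 4** *Let $K_{i,s}$ be the stocks under a policy $\pi$, and let $a^*_{i,r}$ be the actions of an optimal policy. Then*
$$G^*-G^\pi\le\sum_r\beta^r\,\mathbb E\sum_ia^*_{i,r}\,\overline v_{i,r}(K_{i,r}),\tag{18}$$
$$G^*-G^\pi\le\sum_r\sum_{s\ge r}\beta^s\,\mathbb E\sum_ia^*_{i,r}\,\underline v_{i,s}(K_{i,s}).\tag{19}$$

*Proof* Fix a product, and mark the quantities of the optimal policy by a star. Put
$$e_r:=a^*_r(1-a_r)(D^1_r-D^0_r),\qquad X_s:=(Y_s-Y^*_s)^+,\qquad X_{-1}:=0.$$
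Deliveries are the same under both policies, so $X_s\le\mathbf 1\{Y_s>0\}(X_{s-1}+e_s)$. Iterating gives
$$X_s\le\sum_{r\le s}e_r\mathbf 1\{Y_r>0,\dots,Y_s>0\}.$$
By (1) and $d_s\ge0$, the product contributes at most $\sum_r\beta^r\mathbb E[e_r\mu_r]$ to $G^*-G^\pi$, where
$$\mu_r:=\mathbb E\Big[\sum_{s\ge r}\beta^{s-r}d_s\mathbf 1\{Y_r>0,\dots,Y_s>0\}\ \Big|\ \mathcal F^+_r\Big].$$
With $\mu_T=0$, these variables satisfy
$$\mu_r=\mathbf 1\{Y_r>0\}\big(d_r+\beta\,\mathbb E[\mu_{r+1}\mid\mathcal F_r^+]\big).\tag{20}$$
We claim that
$$\mu_r\le\overline m_r(Y_r),\qquad
\mu_r\le\underline m_r(Y_r)+\mathbb E\Big[\sum_{s>r}\beta^{s-r}\underline v_s(K_s)\ \Big|\ \mathcal F_r^+\Big].\tag{21}$$
Both are equalities for $r=T-1$. For the backward step, put $u=r+1$. Whichever action $\pi$ takes in period $u$,
$$\begin{aligned}
\overline m_u(Y_u)&\le\overline m_u(K_u-D^0_u),\\
\underline m_u(Y_u)&\le\underline m_u(K_u-D^1_u)+(D^1_u-D^0_u)\,\underline m_u(K_u-D^0_u).
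\end{aligned}$$
Given $\mathcal F_u$, the last term has expectation $\underline v_u(K_u)\ge0$. Insert the induction hypothesis and these inequalities in (20). Then $K_u=Y_r+A_u$ and (4) give (21).

On the event $e_r=1$ we have $Y_r=(K_r-D^0_r)^+$. Also $e_r\le a^*_r(D^1_r-D^0_r)\le a^*_r$, and $a_r^*$ is $\mathcal F_r$-measurable. Hence
$$\mathbb E[e_r\overline m_r(Y_r)]\le\mathbb E[a^*_r\overline v_r(K_r)],\qquad
\mathbb E[e_r\underline m_r(Y_r)]\le\mathbb E[a^*_r\underline v_r(K_r)].$$
Multiply (21) by $\beta^re_r$, take expectations, and use $e_r\le a_r^*$ in the terms with $s>r$. Summing over $r$ and over products proves (18) and (19). □

*Proof of Theorem 4(i)* Write $G_s=G_s^{\rm IK}\ge0$. By Lemma 3 and Theorem 1(ii),
$$\beta^s\,\mathbb E\Phi_s\le G_s.\tag{22}$$
Let $\pi$ follow IK, except that it promotes nothing in the last period. Its stocks at epochs $0,\dots,T-1$ are those of IK, and $G^\pi=\sum_{s\le T-2}G_s$.

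The set promoted by the optimal policy at any epoch $r$ is feasible in (8) at any epoch $s$. By Theorem 1(ii), $\sum_ia^*_{i,r}\underline v_{i,s}(K_{i,s})\le\Phi_s$ on every sample path. Now (19) and (22) give
$$G^*\le\sum_{s=0}^{T-2}G_s+\sum_{s=0}^{T-1}(s+1)G_s=\sum_{s=0}^{T-2}(s+2)G_s+T\,G_{T-1}\le T\,G^{\rm IK}.\qquad\square$$

*Proof of Theorem 4(ii)* For $0<\varepsilon<1/2$, take the following two items.

| Type | $p$ | $q$ | $R$ | $\alpha$ |
|---|---|---|---|---|
| A | $\varepsilon^3$ | $1-\varepsilon$ | $\varepsilon^3$ | $(1-\varepsilon^{-3})/\beta$ |
| B | $1-\varepsilon$ | $1$ | $1$ | $0$ |

Both have $\alpha\le0$, so both satisfy (2). Both also have $R(1-\beta\alpha)=1$.

By (7), an unsold item of type B has index $\varepsilon$ at all times. By (4), it also has $\overline v_s=\varepsilon$. For type A with $t\ge2$ periods remaining, $\sigma\ge1$ and $1-\beta q\ge\varepsilon$. Its index is therefore at most
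$$\frac{\varepsilon^3\sigma+\varepsilon^3}{\varepsilon\sigma}\le2\varepsilon^2<\varepsilon.$$

Items of type B sell only when promoted, so at least $n$ of them are available in every period. Hence IK promotes only type B before the last period. In the last period every item has $\overline v_{T-1}\le1$. Lemma 3 gives
$$G^{\rm IK}\le n\,(T\varepsilon+\beta^{T-1}).$$

Now divide the items of type A into $T$ groups of size $n$, and promote the unsold items of group $s$ in period $s$. With $p$ and $q$ those of type A, such an item is still unsold with probability $q^s$. It then has $\overline v_s\ge(q-p)(\beta q)^{T-1-s}$. By Lemma 3,
$$G^*\ge nT\,(1-\varepsilon-\varepsilon^3)\,\beta^{T-1}(1-\varepsilon)^{T-1}.$$
The ratio of the two bounds does not depend on $n$, and it tends to $1/T$ as $\varepsilon\to0$. □

*Proof of Proposition 1* (i) Apply (18) with $\pi={\rm IK}$. Its inner sum is at most $\kappa\Phi_r$, so (22) gives $G^*-G^{\rm IK}\le\kappa G^{\rm IK}$.

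For Bernoulli demand, $\mathbb E_sf(D_s^0)\le(q_s/p_s)\,\mathbb E_sf(D^1_s)$ for every $f\ge0$. Backward induction in (4) gives
$$\overline m_s\le\underline m_s\prod_{u=s+1}^{T-1}\max_z\frac{q_u(z)}{p_u(z)}.$$
Thus $\overline v_s\le\kappa\,\underline v_s\le\kappa w\nu_s^*$ for the stated $\kappa$.

(ii) Apply (18) with $\pi$ the modified heuristic. By optimality in its knapsack problem, the $r$-th term of (18) is at most $G_r^\pi$. Hence $G^*\le2G^\pi$. □
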